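# A Short Proof of the Moderate-Deviations Theorem for Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tan's moderate-deviations (MD) theorem for lossy source coding. Consider a finite-alphabet memoryless source $P$ whose rate-distortion function $R(\cdot,D)$ is differentiable at $P$ and whose dispersion $V$ is positive. If $0<\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, the least excess distortion probability at rate $R(P,D)+\epsilon_n$ is $\exp[-(1+o(1))n\epsilon_n^2/(2V)]$. Both halves of the proof rest on one fact: conditioning on an event of probability at least $1/2$ moves a mean by at most one standard deviation. No type covering lemma, error exponent, tilted information or limit theorem is needed. The argument also handles a Gaussian source of variance $\sigma^2$ under squared error when $0<D\le\sigma^2$.

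## I. Introduction

A memoryless source $P$ can be compressed to within distortion $D$ at any rate above the rate-distortion function $R(P,D)$ [1]. At a fixed such rate, the probability that the distortion exceeds $D$ decays exponentially, with an exponent found by Marton [2]. If this probability is fixed instead, the optimal rate differs from $R(P,D)$ by a term of order $n^{-1/2}$. The coefficient of that term is set by the *dispersion* $V(P,D)$ [3], [4].

Following the work of Altuğ and Wagner on channels [5], Tan [6] studied the intermediate rates $R(P,D)+\epsilon_n$ with $\epsilon_n\to0$. For a discrete memoryless source (DMS), he showed that the least excess distortion probability $e_n^*$ obeys
$$\lim_{n\to\infty}\frac{1}{n\epsilon_n^2}\log e_n^*=-\frac1{2V(P,D)}. \tag{1}$$
His assumptions are that $n\epsilon_n^2/\log n\to\infty$, that $R(\cdot,D)$ is twice differentiable near $P$, and that $V(P,D)>0$. His proof uses a refined type covering lemma [7] and its converse [8], a quadratic expansion of Marton's exponent, and an approximation of that exponent by types.

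Zhou, Tan and Motani [9] later obtained (1) as a special case of a theorem on successive refinement. They weakened the condition on the sequence to $n\epsilon_n^2\to\infty$, assuming smoothness in both the source and the distortion level. Theirs is the most direct earlier proof we know. It uses type covering, tilted information, the moderate deviations principle [10, Theorem 3.7.1], and either a type-based or a one-shot converse. Sharp estimates for distortion balls are also available, for example [11, Lemma 3], but they require a saddlepoint analysis.

In this paper, we show that none of this precision is needed. The logarithm of the code size matters only up to $o(n\epsilon_n)$, so an error of order $\sqrt n$ is harmless. The logarithm of the probability matters only up to $o(n\epsilon_n^2)$, so an error of order $\sqrt n\,\epsilon_n$ is harmless. These are the orders of the standard deviations of the two log-likelihood ratios that arise. Hence one second-moment lemma serves for both the direct part and the converse. Beyond it, we use only Chernoff's bound and elementary properties of entropy and mutual information. The proof covers the whole range $n\epsilon_n^2\to\infty$ and needs just one derivative, at the single point $P$.

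The ingredients are known, and our contribution is the route through them. The conditional-mean inequality is classical [12]. Changing the source in the converse is Marton's idea [2]. Applying the weak converse to a source conditioned on success is due to Gu and Effros [13], and we use it in the form given by Tyagi and Watanabe [14]. Lower bounds on the probability of a distortion ball by change of measure appear in [4, Lemma 1]. Related bounds with roughly $\sqrt n$ slack, and mixture codebooks, are used in universal lossy coding [15], [16].

## II. System Model and Basic Definitions

Logarithms are natural, and $\operatorname{sd}$ denotes standard deviation. The source alphabet $\mathcal X$ and the reproduction alphabet $\hat{\mathcal X}$ are finite. The distortion measure $d:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$ satisfies $\min_{\hat x}d(x,\hat x)=0$ for each $x$. We fix $D\ge0$ and write
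$$d(x^n,\hat x^n):=\frac1n\sum_{i=1}^n d(x_i,\hat x_i),\qquad \mathcal B(x^n):=\{\hat x^n:d(x^n,\hat x^n)\le D\}.$$
The type, or empirical distribution, of $x^n$ is $P_{x^n}$. There are at most $(n+1)^{|\mathcal X|}$ types. The source is $X^n\sim P^n$. Letters of probability zero play no role, so we delete them.

**Definition 1.** A *code* is a pair of maps $f_n:\mathcal X^n\to\mathcal M_n$ and $\varphi_n:\mathcal M_n\to\hat{\mathcal X}^n$. Its *rate* is $\frac1n\log\|f_n\|$, where $\|f_n\|$ is the size of the range of $f_n$. Its *success set* is
$$\mathcal A:=\{x^n:d(x^n,\varphi_n(f_n(x^n)))\le D\},$$
and its *excess distortion probability* is $e(f_n,\varphi_n,P,D):=P^n(\mathcal A^c)$.

The rate-distortion function of a distribution $Q$ is
$$R(Q,D):=\min_{W:\ \mathbb E_{Q\times W}[d]\le D}I(Q,W).$$
It is at most $\log|\mathcal X|$. It is convex in $D$ because $I(Q,W)$ is convex in $W$.

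Suppose that $R(\cdot,D)$ is differentiable at $P$, with partial derivatives $R'(x;P,D)$. The *dispersion* is $V=V(P,D):=\operatorname{Var}_P[R'(X;P,D)]$. Put $g(x):=R'(x;P,D)-\mathbb E_P[R'(X;P,D)]$, so that $\mathbb E_P[g]=0$ and $\mathbb E_P[g^2]=V$. Differentiability says that, as the distribution $Q$ tends to $P$,
$$R(Q,D)=R(P,D)+\mathbb E_Q[g]+o(\|Q-P\|_1). \tag{2}$$
This is the only smoothness we use.

## III. Discrete Memoryless Sources (DMS)

The following statement contains [6, Theorem 1].

**Theorem 1.** *Suppose that $R(\cdot,D)$ is differentiable at $P$ and that $V>0$. Let $\epsilon_n>0$ satisfy*
$$\epsilon_n\to0,\qquad n\epsilon_n^2\to\infty. \tag{3}$$
*Then some sequence of codes of rates at most $R(P,D)+\epsilon_n$ achieves*
$$\limsup_{n\to\infty}\frac1{n\epsilon_n^2}\log e(f_n,\varphi_n,P,D)\le-\frac1{2V}, \tag{4}$$
*and all sequences of codes of such rates obey*
$$\liminf_{n\to\infty}\frac1{n\epsilon_n^2}\log e(f_n,\varphi_n,P,D)\ge-\frac1{2V}. \tag{5}$$

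Optimal test channels need not be unique, and $D=0$ is allowed. For example, Hamming distortion with $D=0$ gives almost lossless coding, where $V=\operatorname{Var}_P[\log P(X)]$.

Our one tool is the next lemma, whose short proof is in the appendix.

**Lemma 2.** *Let $\mu$ be a probability measure, under which all moments are taken. Let $Z$ have finite variance, and let $\mathcal S$ be an event with $\mu(\mathcal S)\ge1/2$.*

*(a)* $\ |\mathbb E[Z\mid\mathcal S]-\mathbb EZ|\le\operatorname{sd}Z$.

*(b)* $\ \mu(Z\le\mathbb EZ+\operatorname{sd}Z)\ge1/2$.

*(c) If $\nu$ is a $\sigma$-finite measure, $\mu\ll\nu$, and $L:=\log\frac{d\mu}{d\nu}$ has finite variance, then*
$$\nu(\mathcal S)\ge\tfrac12\exp(-\mathbb EL-\operatorname{sd}L).$$

*Proof of Theorem 1.* Fix $\eta\in(0,1)$. The $O(\cdot)$ and $o(\cdot)$ terms below do not depend on the source word or on the code. By (3), $\sqrt n=o(n\epsilon_n)$.

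**Direct part.** We first find one codeword distribution that gives every distortion ball enough mass. Let $D_n:=\max\{D-d_{\max}/\sqrt n,\,0\}$. For each type $Q$, choose a channel $W$ attaining $R(Q,D_n)$. Let $q_Q$ be its output distribution and $\overline W(x|\hat x)$ its backward channel.

Given $x^n$ of type $Q$, let $\hat X^n\sim\mu:=\prod_iW(\cdot|x_i)$. Then $d(x^n,\hat X^n)$ has mean at most $D_n$ and standard deviation at most $d_{\max}/\sqrt n$. Hence $\mu(\mathcal B(x^n))\ge1/2$. For $D_n>0$ this is Lemma 2(b), and for $D_n=0$ the distortion vanishes almost surely.

The log-likelihood ratio of $\mu$ to $q_Q^n$ is a sum of independent terms,
$$L=\sum_{i=1}^n\log\frac{W(\hat X_i|x_i)}{q_Q(\hat X_i)}=\sum_{i=1}^n\log\frac{\overline W(x_i|\hat X_i)}{Q(x_i)}.$$
Its mean is $nR(Q,D_n)$. The $Q(x_i)$ are constants and $t\log^2t\le1$ on $[0,1]$, so
$$\operatorname{Var}L\le n\sum_{\hat x}q_Q(\hat x)\sum_x\overline W(x|\hat x)\log^2\overline W(x|\hat x)\le n|\mathcal X|.$$
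Also, $R(Q,D_n)\le R(Q,D)+O(n^{-1/2})$. This is trivial for $D=0$. For $D>0$, convexity on $[0,D]$ bounds the difference by $(1-D_n/D)\log|\mathcal X|$.

Let $\pi$ be the average of $q_Q^n$ over all types $Q$. Averaging loses a factor of at most $(n+1)^{|\mathcal X|}$, so Lemma 2(c) gives
$$\pi(\mathcal B(x^n))\ge\exp[-nR(P_{x^n},D)-O(\sqrt n)]\quad\text{for every }x^n. \tag{6}$$

Next we choose the source words to be covered. Put $u:=(1-\eta)\epsilon_n$. Let $\mathcal U_n$ be the set of $x^n$ such that $\sum_ih(x_i)\le nu$ for each of the $|\mathcal X|+1$ functions
$$h=g\qquad\text{and}\qquad h=\sqrt V\,\big(\mathbf 1\{\cdot=a\}-P(a)\big),\quad a\in\mathcal X.$$
Each $h$ is bounded and has mean zero and variance at most $V$ under $P$. Thus $\log\mathbb E_P[e^{th}]\le Vt^2/2+O(t^3)$ as $t\downarrow0$. Chernoff's bound with $t=u/V$ yields
$$P^n(\mathcal U_n^c)\le(|\mathcal X|+1)\exp\Big[-\frac{nu^2}{2V}+O(nu^3)\Big]. \tag{7}$$
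For $x^n\in\mathcal U_n$, the numbers $P_{x^n}(a)-P(a)$ sum to zero and are at most $u/\sqrt V$. Therefore $\|P_{x^n}-P\|_1=O(\epsilon_n)$, and (2) gives
$$R(P_{x^n},D)\le R(P,D)+u+o(\epsilon_n). \tag{8}$$

Now draw $M=\lfloor e^{n(R(P,D)+\epsilon_n)}\rfloor$ codewords independently from $\pi$, and encode to a codeword of least distortion. By (6) and (8), a given $x^n\in\mathcal U_n$ is left uncovered with probability
$$\big(1-\pi(\mathcal B(x^n))\big)^M\le\frac1{M\pi(\mathcal B(x^n))}\le\exp[-\eta n\epsilon_n+o(n\epsilon_n)]. \tag{9}$$
So the excess distortion probability of an optimal code is at most the sum of the right sides of (7) and (9). The latter is negligible because $\epsilon_n^2=o(\epsilon_n)$. For optimal codes, the left side of (4) is therefore at most $-(1-\eta)^2/(2V)$. These codes do not depend on $\eta$, so letting $\eta\downarrow0$ proves (4).

**Converse.** Take a code of rate at most $R(P,D)+\epsilon_n$, with success set $\mathcal A$. Put
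$$t:=\frac{(1+\eta)\epsilon_n}{V},\qquad Q(x):=P(x)\big(1+tg(x)\big).$$
For large $n$, $Q$ is a distribution with full support, and $\mathbb E_Q[g]=(1+\eta)\epsilon_n$. We claim that $Q^n(\mathcal A)<1/2$ for large $n$.

Suppose instead that $Q^n(\mathcal A)\ge1/2$. Let $\tilde X^n\sim Q^n(\cdot\mid\mathcal A)$ and $\hat X^n:=\varphi_n(f_n(\tilde X^n))$. Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and let $\bar Q$ be the law of $\tilde X_J$. Cross-entropy is at least entropy, so
$$H(\tilde X^n)=\log Q^n(\mathcal A)-n\sum_x\bar Q(x)\log Q(x)\ge nH(\tilde X_J)-\log2.$$
Moreover, $H(\tilde X^n|\hat X^n)\le\sum_iH(\tilde X_i|\hat X_i)\le nH(\tilde X_J|\hat X_J)$. Since $\tilde X^n\in\mathcal A$, we have $\mathbb E[d(\tilde X_J,\hat X_J)]\le D$. Hence
$$\log\|f_n\|\ge I(\tilde X^n;\hat X^n)\ge nI(\tilde X_J;\hat X_J)-\log2\ge nR(\bar Q,D)-\log2. \tag{10}$$

Lemma 2(a), applied under $Q^n$ to the relative frequency of each letter $x$, gives $|\bar Q(x)-Q(x)|\le n^{-1/2}=o(\epsilon_n)$. By (2),
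$$R(\bar Q,D)=R(P,D)+(1+\eta)\epsilon_n+o(\epsilon_n).$$
For large $n$, (10) then contradicts the rate constraint. This proves the claim.

We may therefore apply Lemma 2(c) with $\mu=Q^n$, $\nu=P^n$ and $\mathcal S=\mathcal A^c$. Here $L=\sum_i\log(1+tg(X_i))$, and under $Q^n$,
$$\mathbb EL=n\,\mathbb E_P[(1+tg)\log(1+tg)]=\frac{nVt^2}2+O(nt^3),\qquad\operatorname{sd}L=O(t\sqrt n).$$
Both $O(\cdot)$ terms are $o(n\epsilon_n^2)$ by (3). Thus
$$\log P^n(\mathcal A^c)\ge-\frac{(1+\eta)^2}{2V}\,n\epsilon_n^2-o(n\epsilon_n^2).$$
Letting $\eta\downarrow0$ proves (5). ∎

The number of types enters only in (6), where it is charged to the rate. It never multiplies a source probability, which is why (3) has no logarithmic factor.

## IV. Quadratic Gaussian Source Coding

Now let the source be i.i.d. $\mathcal N(0,\sigma^2)$ and let $d(x,\hat x)=(x-\hat x)^2$. We assume $0<D\le\sigma^2$, so the rate-distortion function is $R:=\frac12\log(\sigma^2/D)$. For $D>\sigma^2$, the zero word alone already has exponentially small excess distortion probability.

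The Gaussian counterpart of Theorem 1 is proved in [6] using a ball covering theorem [17] and the Berry–Esseen theorem. Lemma 2 replaces both. As in [6] and [18], the converse compares volumes.

**Theorem 3.** *Let $0<D\le\sigma^2$ and let $\epsilon_n>0$ satisfy (3). Let $e_n^*$ be the infimum of the excess distortion probability over codes of rate at most $R+\epsilon_n$. Then*
$$\lim_{n\to\infty}\frac1{n\epsilon_n^2}\log e_n^*=-1.$$

*Proof.* Fix $\eta\in(0,1)$ and take $n$ large.

**Direct part.** Put $u:=(1-\eta)\epsilon_n$, $s:=\sigma^2e^{2u}$ and $\mathcal U_n:=\{x^n:\|x^n\|_2^2\le ns\}$. Chernoff's bound gives
$$\mathbb P(X^n\notin\mathcal U_n)\le\exp\big[-\tfrac n2(e^{2u}-1-2u)\big]\le e^{-nu^2}.$$
Let $D_n:=D-3s/\sqrt n$, $a:=1-D_n/s\in(0,1)$ and $\pi:=\mathcal N(0,as)^n$. For $x^n\in\mathcal U_n$, let $\mu$ be the law of $\hat X^n=ax^n+\sqrt{aD_n}\,N^n$, where $N^n$ is standard Gaussian.

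We use the identity $\operatorname{Var}[(\alpha+\beta N_1)^2]=4\alpha^2\beta^2+2\beta^4$. The distortion $d(x^n,\hat X^n)$ has mean at most $(1-a)^2s+aD_n=D_n$ and variance at most $6s^2/n$. So $\mu(\mathcal B(x^n))\ge1/2$ by Lemma 2(b). The log-likelihood ratio of $\mu$ to $\pi$ is
$$L=\frac n2\log\frac s{D_n}-\frac12\|N^n\|_2^2+\frac1{2s}\big\|\sqrt a\,x^n+\sqrt{D_n}\,N^n\big\|_2^2.$$
Since $as+D_n=s$, its mean is at most $\frac n2\log(s/D_n)$. Its standard deviation is at most $2\sqrt n$. Lemma 2(c) gives $\pi(\mathcal B(x^n))\ge\exp[-n(R+u)-O(\sqrt n)]$. Random coding as in (9) now yields
$$e_n^*\le e^{-(1-\eta)^2n\epsilon_n^2}+e^{-\eta n\epsilon_n+O(\sqrt n)}. \tag{11}$$

**Converse.** Put $u:=(1+\eta)\epsilon_n$, $s:=\sigma^2e^{2u}$ and $\mu:=\mathcal N(0,s)^n$. Take a code of rate at most $R+\epsilon_n$. Its success set $\mathcal A$ lies in $\|f_n\|$ balls of radius $\sqrt{nD}$. Each ball has volume at most $(2\pi eD)^{n/2}$, because the Gaussian density with the same center and covariance $DI$ is at least $(2\pi eD)^{-n/2}$ on it.

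If $\mu(\mathcal A)\ge1/2$, Lemma 2(c) with Lebesgue measure as $\nu$ gives
$$\|f_n\|(2\pi eD)^{n/2}\ge\operatorname{Vol}(\mathcal A)\ge\tfrac12(2\pi es)^{n/2}e^{-\sqrt{n/2}}.$$
Then $\log\|f_n\|\ge n(R+u)-O(\sqrt n)$, contrary to the rate constraint.

So $\mu(\mathcal A^c)\ge1/2$, and Lemma 2(c) applies to $\mathcal A^c$ with $\nu=\mathcal N(0,\sigma^2)^n$. Now $\mathbb EL=\frac n2(e^{2u}-1-2u)$ and $\operatorname{sd}L=(e^{2u}-1)\sqrt{n/2}$. Therefore
$$\log e_n^*\ge-(1+\eta)^2n\epsilon_n^2-o(n\epsilon_n^2). \tag{12}$$
Since $\eta$ is arbitrary, (11) and (12) prove the theorem. ∎

## V. Conclusion

We proved the MD theorem of [6] for finite-alphabet sources with positive dispersion, assuming only that $R(\cdot,D)$ is differentiable at $P$. The same argument gave the Gaussian result for $0<D\le\sigma^2$. In each direction, an event was shown to have probability at least $1/2$ under an auxiliary measure, and Lemma 2 transferred this to the measure of interest. We have not treated the companion results in [6] for rates below the rate-distortion function. It would be interesting to see whether the argument also shortens multiterminal MD proofs such as that of [9].

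## Appendix: Proof of Lemma 2

Let $p:=\mu(\mathcal S)\ge1/2$. By the Cauchy–Schwarz inequality,
$$p\,\big|\mathbb E[Z\mid\mathcal S]-\mathbb EZ\big|=|\operatorname{Cov}(Z,\mathbf 1_{\mathcal S})|\le\sqrt{p(1-p)}\,\operatorname{sd}Z\le p\operatorname{sd}Z,$$
which is (a). If (b) failed, the event $\{Z>\mathbb EZ+\operatorname{sd}Z\}$ would violate (a). For (c), Jensen's inequality and (a) give
$$\nu(\mathcal S)\ge p\,\mathbb E[e^{-L}\mid\mathcal S]\ge\tfrac12e^{-\mathbb E[L\mid\mathcal S]}\ge\tfrac12e^{-\mathbb EL-\operatorname{sd}L}.\qquad∎$$

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, vol. 7, pp. 142–163, 1959.

[2] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, pp. 197–199, 1974.

[3] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," in *Data Compression Conference*, 2011.

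[4] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3309–3338, 2012.

[5] Y. Altuğ and A. B. Wagner, "Moderate deviation analysis of channel coding: Discrete memoryless case," in *Int. Symp. Inf. Theory*, 2010.

[6] V. Y. F. Tan, "Moderate-deviations of lossy source coding for discrete and Gaussian sources," arXiv:1111.2217, 2011.

[7] B. Yu and T. P. Speed, "A rate of convergence result for a universal D-semifaithful code," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 813–820, 1993.

[8] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, pp. 71–91, 1997.

[9] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order and moderate deviations asymptotics for successive refinement," arXiv:1601.04500, 2016.

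[10] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[11] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573, 2026.

[12] C. L. Mallows and D. Richter, "Inequalities of Chebyshev type involving conditional expectations," *Ann. Math. Statist.*, vol. 40, no. 6, pp. 1922–1932, 1969.

[13] W. Gu and M. Effros, "A strong converse for a collection of network source coding problems," in *Int. Symp. Inf. Theory*, 2009.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625, 2018.

[15] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481, 2022.

[16] N. Merhav, "D-semifaithful codes that are universal over both memoryless sources and distortion measures," arXiv:2203.03305, 2022.

[17] J.-L. Verger-Gaugry, "Covering a ball with smaller equal balls in $\mathbb R^n$," *Discrete Comput. Geom.*, vol. 33, no. 1, pp. 143–155, 2005.

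[18] S. Ihara and M. Kubo, "Error exponent of coding for memoryless Gaussian sources with a fidelity criterion," *IEICE Trans. Fundamentals*, vol. E83-A, no. 10, pp. 1891–1897, 2000.
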